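# How Path Pairing Certifies Reverse Circuits in Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer masked diffusion model can solve a star-graph planning task by locating the destination in the edge list and reading the vertex before it. The main theorem of *How Learning Dynamics Shape Decoding in Masked Diffusion Models* bounds the mass of this reverse circuit by the risk attained in staged training. In this paper, we give a simpler, self-contained proof. We expand each prediction into two-step attention paths and pair each detour to the correct token with its own incorrect path of at least the same weight. This injection has two cases and serves both answer positions, replacing the position classes, witness table, and separate endpoint analysis of the original proof. It needs no additional hypothesis and improves the theorem's constant by a factor of $2(L-2)$, where $L$ is the number of vertices on a root-to-leaf path.

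## 1 Introduction

Some planning problems are much easier to solve backward. In a star graph, the first move from the root depends on which arm contains the goal, whereas each backward move follows a unique edge. Next-token training can fail on this task (Bachmann & Nagarajan, 2024), while diffusion models learn to generate the path from its end (Trainin et al., 2026).

Anonymous (2026), cited below as [LD], study the computation behind this behavior in a two-layer model. Their main result is the finite-time reverse-circuit formation theorem (Theorem 3.5 there). It states that staged gradient flow reaches an admissible risk level $\rho$ in finite time. At that time, a predecessor-retrieval route and an endpoint-copying route each have mass at least $1-C_2\rho$.

The difficulty is that the correct token can reach the output along many other routes. For the predecessor, [LD] partition the positions into classes, tabulate inaccurate witness rows in each class, and average. For the endpoint, they carry out a different case analysis. We therefore ask:

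> *Is there one reason why all of these detours must have small mass?*

The reason is that a detour cannot tell the target arm from a decoy arm. Whatever mass it sends to the correct token is matched by mass sent to a wrong one. Our contributions are as follows.

- **One pairing for both routes.** A two-case injection bounds the weight of the detours by the weight of the incorrect paths (Lemma 3.1).
- **The full theorem with a smaller constant.** We prove every conclusion of the theorem, including finite-time attainment, with $C_2=16(L-2)/C_1$ replaced by $8/C_1$ (Theorem 3.4). The proof assumes no lemma of [LD].
- **An optimal route bound.** The constant in our predecessor-route inequality cannot be lowered (Proposition 4.1).

### 1.1 Related Work

**Reverse reasoning circuits.** Huang et al. (2026) analyze a causal version of this architecture on the star with two arms of two edges, and show how multi-token prediction leads to a reverse circuit. The masked model, the staged flow, and the theorem proved here are due to [LD], whose proof is the only earlier one we know. Our loss estimate, descent direction, and carrier argument are shortened versions of theirs. They also compare correct and incorrect keys within an attention row, and their Lemma B.2 compares one pair of corresponding rows on different arms. Our contribution is to extend these local comparisons to a single injection on paths.

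**Symmetry and attention paths.** Musat et al. (2026) use data symmetries to confine Transformer training to a low-dimensional subspace. We use symmetry within one forward pass. Summing products of attention weights over paths is the idea behind attention rollout (Abnar & Zuidema, 2020). Comparing two families of paths by an injection is classical, as in the reflection principle (Feller, 1968, Chapter III).

## 2 Problem Formulation

The setting is that of [LD]. Softmax acts on rows, $\mathbf e_i$ is a standard basis vector, and $\mathbf C_N=\mathbf I_N-N^{-1}\mathbf 1\mathbf 1^\top$.

### 2.1 Star-Graph Task

Fix $R\ge2$ and $L\ge3$, and put $n=L-1\ge 2$. The graph has a root $u$ and $R$ otherwise disjoint arms $u\to v_{h,1}\to\dots\to v_{h,n}$. It has $m=Rn$ edges and $K=m+1$ vertices. An example is drawn uniformly by labeling the vertices bijectively with a vocabulary $\mathcal V$, choosing a target arm, and ordering the edges.

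We number the target arm $1$ and call arm $2$ the *decoy*. The answers are the predecessor $y_1=v_{1,n-1}$ and the endpoint $y_2=v_{1,n}$. The clean sequence, of length $T=2m+4$, is

$$[\,\text{edge list}\mid u,\,y_2\mid y_1,\,y_2\,].$$

Edge $g$ occupies a source position $s_g$ and a destination position $d_g$. We call these *edge positions*, and write $s^\star,d^\star$ for those of the edge $(y_1,y_2)$. The last four positions are $q_s,q_t,a_1,a_2$.

There are four prediction problems. Problem $i\mid\varnothing$ asks for $y_i$ at $a_i$ with both answers masked. Problems $1\mid2$ and $2\mid1$ ask for $y_1$ and $y_2$, respectively, with the other answer revealed. We write $x_j$ for the input token at position $j$.

### 2.2 Two-Layer Model

Let $\mathbf Z\in\mathbb R^{T\times(K+1)}$ be the one-hot input, with the mask coordinate last. The model computes

$$
\begin{aligned}
\mathbf S^{(1)}&=\operatorname{softmax}\big(\mathbf Z\mathbf W_c^{(1)}\mathbf Z^\top+\mathbf W_p^{(1)}\big), &\mathbf H^{(1)}&=\mathbf S^{(1)}\mathbf Z,\\
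\mathbf S^{(2)}&=\operatorname{softmax}\big(\mathbf S^{(1)}(\mathbf Z\mathbf W_c^{(2)}\mathbf Z^\top+\mathbf W_p^{(2)})\big), &\mathbf H^{(2)}&=\mathbf Q\mathbf Z,
\end{aligned}
$$

where $\mathbf Q=\mathbf S^{(2)}\mathbf S^{(1)}$. The theorem concerns Stage II of training, during which the content weights are fixed at

$$
\mathbf W_c^{(1)}=-a\begin{pmatrix}\mathbf I_K&\mathbf 1\\ \mathbf 0^\top&1\end{pmatrix}\mathbf C_{K+1},\qquad
\mathbf W_c^{(2)}=b\begin{pmatrix}\mathbf I_K&\mathbf 0\\ \mathbf 0^\top&0\end{pmatrix}\mathbf C_{K+1},\qquad a,b>0. \tag{1}
$$

Stage II also prescribes $\mathbf W_p^{(\ell)}\in\mathcal V_\ell$, for the following spaces of $T\times T$ matrices.

- **Edge symmetry.** A matrix is in $\mathcal V_1$ if its rows sum to zero and it is unchanged when any permutation of the slots $(s_g,d_g)$ is applied to both rows and columns.
- **Pair blindness.** A matrix is in $\mathcal V_2$ if it is in $\mathcal V_1$, its source columns are all equal, and its destination columns are all equal.

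We call such weights a *Stage II state*. All statements below concern these states.

With head scale $\alpha>0$, an output row $\mathbf h=H^{(2)}_{a_i,:}$ with target $y$ incurs the cross-entropy

$$F_y(\mathbf h)=\log\sum_{v\in\mathcal V}e^{\alpha h_v}-\alpha h_y .$$

For each problem $e$, let $R_e$ be the population loss minus $\ell_{\min}:=F_y(\mathbf e_y)$. Set

$$R_P=R_{1|\varnothing}+R_{1|2},\qquad R_E=R_{2|\varnothing}+R_{2|1},\qquad \mathcal R=\frac{R_P+R_E}4,\qquad C_1=\frac{\alpha(K-1)}{e^\alpha+K-1}.$$

### 2.3 Reduction to One Forward Pass

The first lemma makes the attention weights explicit and removes the population average.

**Lemma 2.1 (One input suffices).** *Up to normalization of each row,*

$$S^{(1)}_{k,j}\propto\exp\big(W^{(1)}_{p,k,j}-a\,\mathbf 1\{x_j\in\{x_k,\texttt{MASK}\}\}\big), \tag{2}$$

$$S^{(2)}_{a_i,k}\propto\exp\big((\mathbf S^{(1)}\mathbf W_p^{(2)})_{a_i,k}+b\,H^{(1)}_{a_i,x_k}\mathbf 1\{x_k\ne\texttt{MASK}\}\big). \tag{3}$$

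*Within each prediction problem, all inputs have the same loss.*

The second lemma measures the cost of moving output mass to a wrong token.

**Lemma 2.2 (Cost of wrong mass).** *Let $\mathbf h$ be a probability vector on the node and mask tokens, and put $c_v(\mathbf h)=\partial_vF_y(\mathbf h)-\partial_yF_y(\mathbf h)$. Then $c_y=0$ and $C_1\le c_v\le2\alpha$ for $v\ne y$. Consequently, $F_y(\mathbf h)-\ell_{\min}\ge C_1(1-h_y)$.*

## 3 Path Pairing and the Reverse-Reasoning Circuit

We first bound the routes at a fixed state and then turn to the flow. Proofs are in Appendix B.

### 3.1 Detours Cost as Much as They Deliver

Consider the both-masked input. A *path* from $a_i$ is a pair of positions $(k,j)$. It *carries* the token $x_j$ and has weight

$$w_i(k,j)=S^{(2)}_{a_i,k}\,S^{(1)}_{k,j}.$$

These weights sum to one. A path is *correct* if it carries $y_i$, so the incorrect paths have total weight $\varepsilon_i:=1-H^{(2)}_{a_i,y_i}$.

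The circuit consists of two routes. The predecessor route is the path $(d^\star,s^\star)$ from $a_1$, of weight $r:=S^{(2)}_{a_1,d^\star}S^{(1)}_{d^\star,s^\star}$. The endpoint route consists of the paths from $a_2$ that end at $q_t$, of total weight $Q_{a_2,q_t}$.

A *detour* is a correct path that ends at an edge position and is neither $(d^\star,s^\star)$ nor $(d^\star,d^\star)$.

**Lemma 3.1 (Path pairing).** *For $i\in\{1,2\}$, the detours from $a_i$ have total weight at most $\varepsilon_i$.*

Only the query token distinguishes the target arm from the decoy. A detour can therefore be reflected onto the decoy without changing its weight, unless $k$ holds one of those two arms' leaves. In that case we keep $k$ and move $j$ to the first edge of the decoy. Summing the correct paths then bounds both routes.

**Proposition 3.2 (Route certificate).** *On every both-masked input,*

$$1-r\le2\varepsilon_1,\qquad 1-Q_{a_2,q_t}\le2(\varepsilon_1+\varepsilon_2). \tag{4}$$

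### 3.2 Descent of the Predecessor Risk

Stage II starts from a Stage II state at time $t_0$. For fixed trainable subspaces $\mathcal U_\ell\subseteq\mathcal V_\ell$, it follows

$$\dot{\mathbf W}_p^{(\ell)}=-\operatorname{Proj}_{\mathcal U_\ell}\nabla_{\mathbf W_p^{(\ell)}}(R_P/2),\qquad \ell=1,2. \tag{5}$$

The trajectory thus consists of Stage II states. Let $\sigma,\nu,\omega>0$ be the respective minima of $S^{(2)}_{a_1,d^\star}$, $S^{(1)}_{d^\star,s^\star}$, and $1-S^{(1)}_{d^\star,s^\star}$ over the problems $1\mid\varnothing$ and $1\mid2$ at $t_0$. The entry conditions of [LD] include the following, which are all we need.

- **(E1)** The direction $\mathbf P=\big(\sum_g\mathbf e_{d_g}\mathbf e_{s_g}^\top\big)\mathbf C_T$ lies in $\mathcal U_1$.
- **(E2)** In both predecessor problems, $H^{(1)}_{a_1,y_2}(t_0)\ge b_0>1/2$.
- **(E3)** $2\alpha(m-1)e^{-b(2b_0-1)}\le C_1\nu\omega/16$.

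We keep their descent constants, $\lambda_P=C_1\sigma\nu\omega/32$ and $c_P=2\lambda_P^2/\|\mathbf P\|_F^2$.

**Lemma 3.3 (Strict descent).** *Under (E1)–(E3), there is $\tau>0$ such that $\dot R_P\le-c_P$ on $[t_0,t_0+\tau]$.*

### 3.3 Certification at the Hitting Times

For a threshold $\eta$, put $\rho=\eta/2$ and

$$t_P=\inf\{t\ge t_0:R_P(t)\le\eta\},\qquad t_\rho=\inf\{t\ge t_0:\mathcal R(t)\le\rho\}.$$

**Theorem 3.4 (Finite-time reverse-circuit formation).** *Assume (E1)–(E3), and let $\tau$ be any number with the property in Lemma 3.3. Suppose that $0<R_P(t_0)-\eta<c_P\tau$ and that $R_E\le\eta$ on $[t_0,t_P]$. Then*

$$t_\rho\le t_P\le t_0+\frac{R_P(t_0)-\eta}{c_P}<\infty .$$

*Put $C_\star=8/C_1$. At both $t_\rho$ and $t_P$, on every both-masked input,*

$$S^{(2)}_{a_1,d^\star}S^{(1)}_{d^\star,s^\star}\ge1-C_\star\rho,\qquad Q_{a_2,q_t}\ge1-C_\star\rho. \tag{6}$$

*Moreover, for $0<\varepsilon<1$, the carrier set $\mathcal A=\{k:S^{(1)}_{k,q_t}\ge1-\varepsilon\}$ obeys*

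$$\sum_{k\in\mathcal A}S^{(2)}_{a_2,k}\ \ge\ \sum_{k\in\mathcal A}S^{(2)}_{a_2,k}S^{(1)}_{k,q_t}\ \ge\ 1-\frac{C_\star\rho}{\varepsilon}. \tag{7}$$

Every threshold admissible in [LD] is admissible here, and their constant is $C_2=2(L-2)\,C_\star$. Theorem 3.4 therefore implies their Theorem 3.5 for all $R\ge2$ and $L\ge3$.

## 4 From Path Pairing to Sharper Certificates

### 4.1 What the Pairing Replaces

The table compares the two proofs. The main simplification is in its first two rows.

| Step | Proof in [LD] | Proof here |
|---|---|---|
| Predecessor route | Position classes, a five-row witness table, and averaging within classes (Lemma B.5) | One two-case injection |
| Endpoint route | A second case analysis over intermediate rows (Lemmas B.2 and B.6) | The same injection |
| Finite hitting time | Backpropagation formulas, a matching identity, uniform bounds on a ball, and a first-exit argument (Appendix B.1, Proposition 3.4, Lemma B.4) | Their directional estimate, computed directly at $t_0$ only |

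The factor $L-2$ in the original constant arises because a few witness rows are averaged over a class whose size grows with $L$. The pairing gives each detour its own witness, so this loss does not occur.

### 4.2 Optimality of the Route Bound

Lemma B.5 of [LD] gives $1-r\le4(L-2)\varepsilon_1$. The factor $2$ in (4) is the smallest one valid for all graph sizes.

**Proposition 4.1 (Sharpness).** *For $R=2$ and $L=3$, there are Stage II states along which $r\to0$ and $\varepsilon_1\to1/2$.*

## 5 Conclusion

Low risk forces the reverse circuit because every detour to the answer is matched by an error of at least the same weight. This observation certifies both routes and removes the arm-length factor from the bound. As in [LD], entry readiness and endpoint preservation are hypotheses, and the guaranteed risk decrease is local. We do not address whether ordinary joint training reaches small risk.

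## AI Use Statement

This paper was written by an AI system. Its proofs have not been machine-checked.

## A Proofs for Section 2

*Proof of Lemma 2.1.* The factor $\mathbf C_{K+1}$ in (1) shifts each row of scores by a constant, which softmax ignores. Dropping it gives (2) and (3).

Any two inputs of one problem differ by a permutation of edge slots and a relabeling of node tokens, and the relabeling maps target to target. The permutation preserves the positional matrices. The relabeling preserves which tokens are equal and which are masks. By (2) and (3), the output row at $a_i$ is merely relabeled along with its target, so the loss is unchanged. □

*Proof of Lemma 2.2.* Put $p_v=e^{\alpha h_v}/\sum_{v'\in\mathcal V}e^{\alpha h_{v'}}$ for nodes, and $p_{\texttt{MASK}}=0$. For $v\ne y$ we have $c_v=\alpha(p_v+1-p_y)$. This lies in $[C_1,2\alpha]$ because $p_y\le e^\alpha/(e^\alpha+K-1)$. By the mean value theorem, some $\mathbf h'$ on the segment from $\mathbf e_y$ to $\mathbf h$ satisfies

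$$F_y(\mathbf h)-F_y(\mathbf e_y)=\sum_{v\ne y}c_v(\mathbf h')\,h_v\ge C_1(1-h_y).\qquad\square$$

## B Proofs for Section 3

### B.1 The pairing and the route certificate

*Proof of Lemma 3.1.* We map detours injectively to incorrect paths without decreasing weight. Let $\mathcal B$ be the set of positions holding $v_{1,n}$ or $v_{2,n}$. It consists of $q_t$, $d^\star$, and the last destination of the decoy. Let $(k,j)$ be a detour. Since $y_i$ is not the root, $j$ lies in an edge of the target arm.

**Case 1: $k\in\mathcal B$ (slide).** Let $j'$ be the position in the decoy's first edge $(u,v_{2,1})$ with the same role, source or destination, as $j$.

The position $k$ is not in that edge, since $n\ge2$. Nor is it in the edge of $j$: this could happen only for $k=d^\star$, where the definition of a detour excludes it. Exchanging the two edges therefore fixes $k$, and edge symmetry gives $W^{(1)}_{p,k,j'}=W^{(1)}_{p,k,j}$.

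The token $x_{j'}\in\{u,v_{2,1}\}$ is neither a leaf nor a mask, so $j'$ escapes the penalty $-a$ in (2). Hence

$$S^{(1)}_{k,j'}\ge S^{(1)}_{k,j}. \tag{8}$$

Send $(k,j)$ to $(k,j')$, which is incorrect and at least as heavy.

**Case 2: $k\notin\mathcal B$ (reflect).** Let a bar denote the exchange of the target and decoy arms. On positions, it swaps their edge slots depth by depth. On tokens, it swaps $v_{1,l}$ with $v_{2,l}$ for every $l$. It fixes all other positions and tokens. Then $x_{\bar p}=\overline{x_p}$ for every position $p\ne q_t$, and the bar preserves $\mathcal B$. For every $k\notin\mathcal B$ and every position $p$,

$$x_p=x_k\iff x_{\bar p}=x_{\bar k}, \tag{9}$$

because in the one exceptional case $p=q_t$ both sides are false.

The bar also preserves masks and $\mathbf W_p^{(1)}$. By (2) and (9), it maps the whole score row of $k$ to that of $\bar k$, so

$$S^{(1)}_{\bar k,\bar p}=S^{(1)}_{k,p}\qquad\text{for all }k\notin\mathcal B\text{ and all }p. \tag{10}$$

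In particular, $S^{(1)}_{a_i,\bar p}=S^{(1)}_{a_i,p}$. Summing over the positions $p$ that hold $x_k$ and using (9) gives $H^{(1)}_{a_i,x_{\bar k}}=H^{(1)}_{a_i,x_k}$. Columns $k$ and $\bar k$ of $\mathbf W_p^{(2)}$ agree by pair blindness. Thus (3) yields $S^{(2)}_{a_i,\bar k}=S^{(2)}_{a_i,k}$, and with (10),

$$w_i(\bar k,\bar j)=w_i(k,j).$$

Send $(k,j)$ to $(\bar k,\bar j)$, which carries $\overline{y_i}\ne y_i$.

**Injectivity.** The slide is injective because $y_i$ occupies at most one source and at most one destination. The reflection is an involution. Their images are disjoint, since the first coordinate lies in $\mathcal B$ after a slide and outside $\mathcal B$ after a reflection. □

*Proof of Proposition 3.2.* The correct paths from $a_1$ are $(d^\star,s^\star)$ and the detours. Lemma 3.1 gives $1-\varepsilon_1\le r+\varepsilon_1$, which is the first bound.

The correct paths from $a_2$ are those ending at $q_t$, the path $(d^\star,d^\star)$, and the detours. Since

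$$w_2(d^\star,d^\star)\le S^{(1)}_{d^\star,d^\star}\le1-S^{(1)}_{d^\star,s^\star}\le1-r\le2\varepsilon_1,$$

Lemma 3.1 gives $1-\varepsilon_2\le Q_{a_2,q_t}+2\varepsilon_1+\varepsilon_2$, which is the second bound. □

### B.2 Predecessor descent

*Proof of Lemma 3.3.* Work at $t_0$ in either predecessor problem, and replace $\mathbf W_p^{(1)}$ by $\mathbf W_p^{(1)}+z\mathbf P$. This is still a Stage II state, so by Lemma 2.1 we may compute on one input.

Up to row constants, the perturbation adds $z$ to each Layer-1 score $(d_g,s_g)$. Row $a_1$ of $\mathbf S^{(1)}$ is unchanged, and hence so is row $a_1$ of $\mathbf S^{(2)}$. The only rows of $\mathbf H^{(1)}$ that move are $\mathbf h_g:=H^{(1)}_{d_g,:}$, with derivatives $S^{(1)}_{d_g,s_g}(\mathbf e_{x_{s_g}}-\mathbf h_g)$. With the costs $\mathbf c$ of Lemma 2.2 evaluated at the output row,

$$-\partial_zF_{y_1}\big|_{z=0}=\sum_gS^{(2)}_{a_1,d_g}\,S^{(1)}_{d_g,s_g}\big(\langle\mathbf c,\mathbf h_g\rangle-c_{x_{s_g}}\big). \tag{11}$$

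First consider the edge $(y_1,y_2)$, whose source has cost zero. The token $y_1$ occurs at $s^\star$ and at exactly one other position $j$. The proof of (8) does not use the answer tokens, so in both problems $S^{(1)}_{d^\star,j}\le S^{(1)}_{d^\star,j'}\le1-H^{(1)}_{d^\star,y_1}$. Therefore

$$\omega\le1-S^{(1)}_{d^\star,s^\star}=S^{(1)}_{d^\star,j}+1-H^{(1)}_{d^\star,y_1}\le2\big(1-H^{(1)}_{d^\star,y_1}\big).$$

By Lemma 2.2, this edge contributes at least $S^{(2)}_{a_1,d^\star}\,C_1\nu\omega/2$ to (11).

For any other edge $g$, (E2) gives $H^{(1)}_{a_1,x_{d_g}}\le1-b_0$. Then (3) and pair blindness give $S^{(2)}_{a_1,d_g}\le e^{-b(2b_0-1)}S^{(2)}_{a_1,d^\star}$. Each such edge contributes at least $-2\alpha S^{(2)}_{a_1,d_g}$. By (E3),

$$-\partial_zF_{y_1}\big|_{z=0}\ge\big(\tfrac12-\tfrac1{16}\big)C_1\sigma\nu\omega>\lambda_P .$$

Averaging over the two problems gives the same bound for $R_P/2$. Since $\mathbf P\in\mathcal U_1$, equation (5) and Cauchy–Schwarz imply

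$$\dot R_P(t_0)=-2\sum_{\ell=1}^2\big\|\operatorname{Proj}_{\mathcal U_\ell}\nabla_{\mathbf W_p^{(\ell)}}(R_P/2)\big\|_F^2<-\frac{2\lambda_P^2}{\|\mathbf P\|_F^2}=-c_P .$$

The vector field is smooth, so this strict inequality persists on some interval $[t_0,t_0+\tau]$. □

### B.3 Proof of the main theorem

*Proof of Theorem 3.4.* On $[t_0,t_0+\tau]$ we have $R_P(t)\le R_P(t_0)-c_P(t-t_0)$, which gives the bound on $t_P$. By continuity $R_P(t_P)\le\eta$, and by hypothesis $R_E(t_P)\le\eta$. Hence $\mathcal R(t_P)\le\rho$, so $t_\rho\le t_P$. Continuity also gives $\mathcal R(t_\rho)\le\rho$.

Fix either time and any both-masked input. By Lemmas 2.1 and 2.2, all four excess risks are nonnegative and

$$C_1(\varepsilon_1+\varepsilon_2)\le R_{1|\varnothing}+R_{2|\varnothing}\le4\rho .$$

Proposition 3.2 now gives (6).

Finally, every $z\in[0,1]$ satisfies $z\,\mathbf 1\{z\ge1-\varepsilon\}\ge1-(1-z)/\varepsilon$. Take $z=S^{(1)}_{k,q_t}$ and average over $k$ with weights $S^{(2)}_{a_2,k}$ to obtain

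$$\sum_{k\in\mathcal A}S^{(2)}_{a_2,k}S^{(1)}_{k,q_t}\ge1-\frac{1-Q_{a_2,q_t}}{\varepsilon}\ge1-\frac{C_\star\rho}{\varepsilon}.$$

The remaining inequality in (7) holds because $S^{(1)}_{k,q_t}\le1$. □

## C Proof for Section 4

*Proof of Proposition 4.1.* Take $a=1$, $b=z$, and

$$\mathbf W_p^{(1)}=z\Big(\mathbf e_{a_1}\mathbf e_{q_s}^\top+\sum_g\mathbf e_{s_g}\mathbf e_{d_g}^\top\Big)\mathbf C_T\in\mathcal V_1,\qquad \mathbf W_p^{(2)}=z\,\mathbf 1\Big(\sum_g\mathbf e_{s_g}\Big)^{\!\top}\mathbf C_T\in\mathcal V_2 .$$

Let $z\to\infty$. In Layer 1, row $a_1$ concentrates on $q_s$, so $H^{(1)}_{a_1,u}\to1$, and each source row concentrates on its own destination.

Up to a common shift, the scores (3) at $a_1$ equal $(2-o(1))z$ at the two sources holding $u$ and are at most $(1+o(1))z$ elsewhere. These two sources have equal scores, so each receives limiting weight $1/2$. One delivers $v_{1,1}=y_1$ and the other delivers $v_{2,1}$. Hence $\varepsilon_1\to1/2$, while $r\le S^{(2)}_{a_1,d^\star}\to0$. □
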